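# Frequent stochastic perturbations and fisheries management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stock with concave growth is harvested with bounded effort, at a constant price and a constant cost of effort. At Poisson times of rate $\lambda$ it is multiplied by a random factor bounded away from $0$ and $\infty$. Loisel determined how the critical biomass, at which fishing starts, responds to $\lambda$ when the jumps are both rare and small. We prove that a single critical value gives an optimal policy at every rate and jump size. For logistic growth and jumps of one sign, this value is strictly monotone on $0\le\lambda<\infty$. For jumps of small relative size $\epsilon$, when the deterministic optimum needs less than the maximal effort, we compute its derivative asymptotically. Loisel's sign rules then persist up to rates of order $1/\epsilon$ for non-centered jumps and $1/\epsilon^2$ for symmetric jumps. Neither order can be improved in general. We also treat small skewed jumps and small updates of the growth rate.

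**Recommendations for Resource Managers:**

- With logistic growth, if all shocks are losses, a higher frequency lowers the biomass at which fishing should start. If all are gains, it raises this biomass.
- Under small symmetric shocks, this biomass rises with the frequency if the equilibrium effort is below half of capacity, and falls if it is between half and full capacity. The shocks may be frequent, provided their variance per unit time is small.
- For small centered shocks that are skewed and of moderate frequency, one half must be replaced by the share of the variance due to losses.

## 1 Introduction

In the deterministic fishery with linear gain, it is optimal to bring the stock as fast as possible to a critical value [5]. Sudden changes of biomass displace this value. Ryan and Hanson [12] studied their effect numerically for logistic growth.

Loisel [9] used Piecewise Deterministic Markov Processes (PDMP) [6] to find the direction of the displacement. His main result [9, Proposition 2.6] concerns small multiplicative jumps at a rate near $0$. If the jumps have nonzero mean, the critical value moves in the direction of the mean. If they are symmetric, it moves up or down according as the equilibrium effort is below or above half of the maximal effort. The argument is an expansion at $\lambda=0$ and assumes regularity of the value function.

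For diffusion models with bounded harvesting rates, threshold policies are known to be optimal [1], [7], [8], and small-noise expansions go back to Ludwig [10]. Noba, Pérez and Yamazaki [11] prove threshold optimality for a Lévy process with convex running cost; a Brownian problem of this kind was solved in [3]. These results do not cover density-dependent growth combined with jumps. We know of no theorem on the monotonicity of the critical value in this model away from $\lambda=0$.

The aim of this paper is to supply such theorems. Section 2 establishes the form of the optimal policy and an exact formula for the derivative of a sustainable critical value. For logistic growth and jumps of one sign, Proposition 2.3 removes both smallness assumptions of [9]. For small jumps of either sign, Propositions 2.4 and 2.5 determine the order of the rates up to which the rules of [9] hold. Section 3 adds updates of the growth rate and corrects a sign stated in [9]. Proofs are in the appendices.

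## 2 The model with updated biomass

The growth function $G(x)=xg(x)$ is concave and $C^2$ on $(0,\infty)$, with
$$g'<0,\quad g(0+)<\infty,\quad g(K)=0,\quad g(\infty)=-\infty,\quad x|g'|+x^2|g''|\le C(1+|g|).\tag{1}$$
This includes $rx(1-(x/K)^\alpha)$ for all $\alpha>0$. The logistic case is $\alpha=1$.

### 2.1 The biomass growth process

Under an effort $u_t\in[0,\bar e]$, the biomass follows $\dot X=(g(X)-u)X$ between updates. At the times of a Poisson process of rate $\lambda$, it is multiplied by independent copies of a variable $Z$ with values in a compact subset of $(0,\infty)$. It may jump above $K$. The jump kernel is $Q\phi(x)=E\phi(Zx)$.

### 2.2 The control problem

We use the gain $(pqx-c)u$ of [9], in units such that $p=q=1$, and assume $0<c<K$ and $\delta>0$. The value function is
$$V(x)=\sup_uJ(x,u),\qquad J(x,u)=E_x\int_0^\infty e^{-\delta t}(X_t-c)u_t\,dt,$$
where $u$ ranges over progressively measurable efforts. As in the deterministic theory, we subtract the liquidation value of the stock and set
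$$W(x)=V(x)-x+c\log x,\qquad k(x)=\delta-xg'(x).$$

**Proposition 2.1.** *For every $\lambda\ge0$, the function $W$ is strictly concave and $C^1$, and has a unique maximizer $x^*=x^*(\lambda)\ge c$. The feedback*
$$\mathcal E(x)=\begin{cases}0,&x<x^*,\\ \min(\bar e,g(x^*)^+),&x=x^*,\\ \bar e,&x>x^*\end{cases}\tag{2}$$
*is optimal. Under this feedback,*
$$P(x):=xV'(x)=E_x\int_0^\infty e^{-\int_0^tk(X_s)ds}\,\mathcal E(X_t)X_t\,dt.\tag{3}$$

### 2.3 Euler–Lagrange condition

Let $w=xW'=P-(x-c)$ and $H(x,w)=\max_{0\le u\le\bar e}(g(x)-u)w$. The Bellman equation is
$$H(x,w)=(\delta+\lambda)V-\lambda QV-(x-c)g.\tag{4}$$
Its left side equals $(g-\mathcal E)w$ and its right side is $C^1$. Differentiation gives
$$x[(g-\mathcal E)w]'+\lambda(Qw-w)-\delta w+\psi=0,\tag{5}$$
where $\psi=\psi_0+\lambda(EZ-1)x$ and $\psi_0=G-(x-c)k$.

We call $x^*$ *sustainable* if $0<g(x^*)<\bar e$. In that case $(g-\mathcal E)w$ has its minimum $0$ at $x^*$. Hence $w$ is $C^1$, and
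$$w'(x^*)=0,\qquad \psi(x^*)+\lambda Qw(x^*)=0.\tag{6}$$
This is the Euler–Lagrange condition of [9], now without a regularity hypothesis.

We have $\psi_0>0$ on $(0,c]$ and $\psi_0(K)<0$, while for $x\ge c$
$$(\psi_0/x)'=(1-c/x)G''+2cg'/x-\delta c/x^2<0.$$
So $\psi_0$ has a unique zero $x_0\in(c,K)$. Put
$$a=g(x_0),\qquad b=\bar e-a,\qquad \Sigma=-x_0\psi_0'(x_0)>0.$$
For $\lambda=0$, integration by parts gives $W=\sup_u\int_0^\infty e^{-\delta t}\Psi_0(X_t)dt$ with $x\Psi_0'=\psi_0$. Thus $x^*(0)=x_0$ whenever $a<\bar e$. Then $a$ is the deterministic equilibrium effort and $b$ is the spare capacity.

### 2.4 The critical value and the jump rate

Let $\nu$ be the probability measure for which $\nu[\phi]$ is proportional to
$$E_{x^*}\int_0^\infty e^{-\int_0^tk(X_s)ds}\phi(X_t)\,dt$$
under (2). For sustainable $x^*$, set
$$T=-x^2W''\ge0,\qquad h=c(\delta-2xg')-xG''P>0.$$

**Proposition 2.2.** *The function $x^*(\lambda)$ is continuous. It is differentiable at every rate at which it is sustainable, and*
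$$\frac{d\log x^*}{d\lambda}=\frac{\nu[QP-P]}{\nu[h-(k-\delta)T]}.\tag{7}$$
*The denominator is positive.*

At $\lambda=0$, $\nu$ is the point mass at $x_0$, and (7) gives the criterion of [9, Proposition 2.3].

### 2.5 Application to specific jump kernels

We begin with jumps of one sign and of any size.

**Proposition 2.3.** *Assume that $Z$ is not almost surely $1$.*

*(i) If $Z\le1$, and either $G$ is logistic or $\bar e\ge g(c)$, then $x^*$ is strictly decreasing on $0\le\lambda<\infty$.*

*(ii) If $Z\ge1$ and $G$ is logistic, then $x^*$ is strictly increasing on $0\le\lambda<\infty$.*

Next take the kernel of [9]: $Z=1+\epsilon\mathcal Z$, where $0<\epsilon\le1/2$ and $\mathcal Z$ has a fixed law on $[-1,1]$. Write $\mu=E\mathcal Z$, $\sigma^2=E\mathcal Z^2>0$ and $\chi(t)=1-Ee^{it\mathcal Z}$. For $\mu=0$ and $\theta\ge0$, define
$$D(\theta)=\frac{\sigma^2}4\Big(\frac1a-\frac1b\Big)+\frac1\pi\int_0^\infty\operatorname{Re}\Big[\frac{\chi}{\theta\chi-iat}-\frac{\chi}{\theta\chi+ibt}\Big]\frac{dt}{t^2}.\tag{8}$$
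We call a centered law *regular* if it is symmetric or has a nonzero absolutely continuous component.

**Proposition 2.4.** *Assume $a<\bar e$.*

*(i) If $\mu\ne0$, then as $\epsilon+\lambda\epsilon\to0$,*
$$\frac{d\log x^*}{d\lambda}=\epsilon\Big(\frac{\mu x_0}{\Sigma}+o(1)\Big).$$

*(ii) If the law is centered and regular, then as $\epsilon+\lambda\epsilon^2\to0$,*
$$\frac{d\log x^*}{d\lambda}=\epsilon^2\big(D(\lambda\epsilon)+o(1)\big).\tag{9}$$
*For every centered law, (9) holds as $\epsilon\to0$ with $\lambda\epsilon$ bounded.*

*(iii) For centered laws $D$ is continuous, and*
$$D(0)=\frac{E[(\mathcal Z^-)^2]}{2a}-\frac{E[(\mathcal Z^+)^2]}{2b}.$$
*For regular laws, $D(\theta)\to D(\infty):=\frac{\sigma^2}{2}\big(\frac1a-\frac1b\big)$ as $\theta\to\infty$.*

For a symmetric law $\chi$ is real, and the last term of (8) is
$$\frac{b^2-a^2}{\pi}\int_0^\infty\frac{\theta\chi^2\,dt}{(\theta^2\chi^2+a^2t^2)(\theta^2\chi^2+b^2t^2)}.$$
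So if $a\neq b$, then $D$ has the sign of $b-a$ and stays away from $0$. We obtain the following.

**Corollary 2.1.** *Assume $a<\bar e$. There is $\eta>0$ such that the following hold for all $\epsilon\le\eta$.*

*(i) If $\mu>0$ (respectively $\mu<0$), then $x^*$ is strictly increasing (respectively decreasing) on $[0,\eta/\epsilon]$.*

*(ii) If the law is symmetric and $a<\bar e/2$ (respectively $a>\bar e/2$), then $x^*$ is strictly increasing (respectively decreasing) on $[0,\eta/\epsilon^2]$.*

*(iii) If the law is centered and regular, and $a/\bar e$ lies strictly between $1/2$ and $E[(\mathcal Z^-)^2]/\sigma^2$, then $x^*$ is not monotone on $[0,\eta/\epsilon^2]$.*

Part (iii) holds because $D(0)$ and $D(\infty)$ then have opposite signs. For symmetric laws $D(\infty)=2D(0)$, so the expansion at $\lambda=0$ captures only half of the effect of frequent jumps.

**Proposition 2.5.** *Uniformly in $\epsilon\le1/2$:*

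*(i) if $G(x)=x(1-x^2)$ and $\mathcal Z=1$, then $x^*\to c$ as $\lambda\epsilon\to\infty$;*

*(ii) if $\mu=0$, then $x^*\to c$ as $\lambda\epsilon^2\to\infty$.*

Since $c<x_0$, the increasing cases of Corollary 2.1(i) and (ii) fail in general when $\eta/\epsilon$ and $\eta/\epsilon^2$ are replaced by large multiples of $1/\epsilon$ and $1/\epsilon^2$. Also, Proposition 2.3(ii) does not extend to all concave $G$.

## 3 The model with updated biomass and growth rate

### 3.1 The biomass growth process

The growth function is now $rG(x)$, with $r\in[\underline r,\bar r]\subset(0,\infty)$. Biomass updates occur at rate $\lambda_x$. Independently, at rate $\lambda_r$, the value $r$ is replaced by the projection of $r(1+\epsilon\mathcal S)$ on $[\underline r,\bar r]$, where $\mathcal S$ has a fixed bounded law.

**Proposition 3.1.** *For all $\lambda_x,\lambda_r\ge0$, Proposition 2.1 holds with $rg$ in place of $g$ and with a critical value $x^*(r)$. This value is jointly continuous in $(r,\lambda_x,\lambda_r)$.*

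### 3.2 Application to specific jump kernels

Let $Z=1+\epsilon\mathcal Z$ as before. The quantities $x_0,a,b,\Sigma,D$ now depend on $r$. The elasticity of $x_0$ is $\varrho=rx_0'(r)/x_0=\delta(x_0-c)/\Sigma>0$.

**Proposition 3.2.** *Assume $a<\bar e$ on $[\underline r,\bar r]$, and fix $r\in(\underline r,\bar r)$. Let $\epsilon\to0$, and take two pairs of rates that differ in one coordinate and both satisfy $(\lambda_x+\lambda_r)\epsilon\to0$.*

*(i) The difference quotient of $\log x^*(r)$ in $\lambda_x$ is $\epsilon(\mu x_0/\Sigma+o(1))$ if $\mu\neq0$, and $\epsilon^2(D(0)+o(1))$ if $\mu=0$.*

*(ii) The difference quotient in $\lambda_r$ is*
$$\epsilon^2\varrho^2\Big(\frac{E[(\mathcal S^+)^2]}{2a}-\frac{E[(\mathcal S^-)^2]}{2b}+o(1)\Big).$$

*Hence, for some $\eta>0$ and all $\epsilon\le\eta$, on the set $\lambda_x+\lambda_r\le\eta/\epsilon$ the value $x^*(r)$ is strictly monotone in each rate whose leading coefficient is nonzero.*

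**Remark 3.1.** For nondegenerate symmetric laws the two rates act in the same direction, and both raise $x^*(r)$ when $a<\bar e/2$. Proposition 3.4(ii)–(iii) of the arXiv version of [9] states the opposite inequality, although its proof arrives at the factor $\bar e-2a$. That statement and the reversal asserted in [9, Corollary 3.1(ii)] should be corrected accordingly.

## 4 Conclusion

The rules of [9] do not require rare perturbations. They hold at all rates for logistic growth with jumps of one sign. For small non-centered or symmetric jumps, with some spare capacity, they hold as long as the mean or the variance per unit time, respectively, is small. For large jumps of both signs we have the optimal policy and formula (7), but no sign rule. We also leave open the symmetric case $a=\bar e/2$, where $D$ vanishes.

## Appendix A

**Proof of Propositions 2.1 and 3.1.** The process $r_t$ does not depend on the control. We therefore treat both models together, omit $r$ where possible, and read $\lambda$ as $\lambda_x+\lambda_r$ and $\lambda Q$ as $\lambda_xQ_x+\lambda_rQ_r$.

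*Bounds.* Since $g(\infty)=-\infty$, for all $j,n\ge1$ the generator applied to $x^j$ is at most $C-nx^j$, whatever the effort. Hence
$$EX_t^j\le C+x^je^{-nt}.\tag{10}$$
The constant depends on the jumps only through an upper bound for $\lambda_x(EZ^j-1)$. Thus $0\le V\le C(1+x)$, and $V=o(x)$ at infinity.

Consider two processes with the same initial biomass and effort, with cumulated logarithmic jumps $L^i$ and growth rates $r^i$. Since $g$ decreases,
$$\Big|\log\frac{X^1_t}{X^2_t}\Big|\le2\sup_{s\le t}|L^1_s-L^2_s|+\int_0^t|r_s^1-r_s^2|\,|g(X_s^2)|\,ds.\tag{11}$$
Together with (10), this shows that $V$ is continuous in $r$.

*Concavity.* Let $X^1,X^2$ start from $x_1\ne x_2$, with the same noise and efforts $u^1,u^2$. Put
$$\bar X=\frac{X^1+X^2}2,\qquad u=\frac{u^1X^1+u^2X^2}{2\bar X},\qquad \Lambda=\log\frac{\bar X}{\sqrt{X^1X^2}}\ge0.$$
The effort $u$ is admissible. By concavity of $G$, the biomass $X$ it produces from $\bar X_0$ satisfies $X\ge\bar X$. Its revenue $uX$ is therefore at least the mean of the two revenues.

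To compare the costs, note that $\Lambda$ has no jumps and that
$$\dot\Lambda=\frac{(X^1-X^2)(g(X^1)-g(X^2))}{4\bar X}+\frac{u^1+u^2}2-u\le\frac{u^1+u^2}2-u.$$
Integration by parts gives
$$J(\bar X_0,u)+c\Lambda_0\ge\frac{J(x_1,u^1)+J(x_2,u^2)}2+c\delta E\int_0^\infty e^{-\delta t}\Lambda_t\,dt.$$
A short interval before the first jump gives a positive lower bound for the last term, independent of the efforts. So $V+c\log x$ is strictly midpoint concave. Being locally bounded, it is strictly concave. Since $W\to-\infty$ at $0$ and at $\infty$, it has a unique maximizer.

*Optimality.* By dynamic programming at the first jump [6], $V$ is the value of the deterministic problem with discount rate $\delta+\lambda$ and continuous gain $(x-c)u+\lambda QV$. It is thus a viscosity solution of (4) [2, Chapter III]. Denote the right side of (4) by $\Xi$. Then (4) holds at points of differentiability, and $\Xi(x)\le H(x,xp)$ for each supergradient $p$ of $W$ at $x$.

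By concavity and continuity, (4) holds everywhere for both one-sided derivatives, and $\Xi(x^*)\le0$. Along the flow of (2) we therefore have $dW/dt\ge\Xi$ almost everywhere, that is,
$$dV/dt+\lambda(QV-V)-\delta V+(x-c)\mathcal E\ge0.$$
Dynkin's formula and (10) give $J(x,\mathcal E)\ge V(x)$.

*Differentiability.* We use the envelope argument of [4]. Freeze the optimal effort process $u^*$ from $x$, and vary the initial biomass. Then
$$x\,\partial_xX_t=X_t\exp\int_0^tX_sg'(X_s)ds\le X_t.$$
So $J(\cdot,u^*)$ is differentiable, and it touches $V$ from below at $x$. The concave function $W$ is therefore differentiable, hence $C^1$, and (3) holds. Formula (3) gives $0\le P\le C(1+x)$ and $P(0+)=0$. In particular $x^*\ge c$.

*Continuity.* As $V$ is a $C^1$ solution of (4), it is unchanged if efforts may depend on additional independent noise. Different models can thus be compared with the same efforts. By (10) and (11), their values converge when the noises converge locally uniformly in probability and $\lambda_x(EZ^2-1)$ stays bounded. Concavity then gives convergence of $w$ and of $x^*$.

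This proves continuity in the rates and in $r$. In the model of Section 2, with $a<\bar e$, it also gives
$$x^*\to x_0\quad\text{as }\ \lambda\epsilon^2+\lambda\epsilon|\mu|\to0.\tag{12}$$
∎

**Proof of Proposition 2.2.** Use the coordinate $y=\log(x/x^*)$, and let primes denote derivatives in $y$. Set $f(y)=g(x)$ and $v=f-\mathcal E$, so that $k=\delta-f'$ and $v(0)=0$. For $y\ne0$, the speed $v$ points towards $0$ and $|v|\ge c_0(1+|f|)$ for some $c_0>0$.

Let $\mathcal L=\lambda(Q-I)$ and $\mathcal A=v\partial_y+\mathcal L$. Equations (5) and (6) become
$$(\mathcal A-k)w=-\psi.\tag{13}$$
Hence $w'$ is $C^1$ on each closed half-line, and $w,w',w''$ are bounded by polynomials in $x$. We have $T=w-w'$, $T(0)=0$ and, by direct calculation, $h=\psi-\psi'-(f'+f'')w$. Differentiating (13) gives
$$(\mathcal A-k)T=-h+(k-\delta)T\qquad(y\ne0).\tag{14}$$

For continuous, piecewise $C^1$ functions $\phi$ for which the terms are integrable, Dynkin's formula reads
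$$\nu[(\mathcal A-k)\phi]=-\phi(0)\nu[k].\tag{15}$$
The choice $\phi=w$ gives $\nu[\psi]=0$, the analogue of the threshold equation in [11]. The choice $\phi=T$ gives
$$\nu[h-(k-\delta)T]=\nu(\{0\})\,(h+\lambda QT)(0)>0.$$

Mark with a tilde the objects for a nearby rate, each written in its own coordinate $y$. Let $\Delta=\log(\tilde x^*/x^*)$. Applying (15) to $\tilde w$, we get $\nu[R]=0$, where
$$R=(\tilde v-v)\tilde w'-(\tilde k-k)\tilde w+\tilde\psi-\psi+(\tilde{\mathcal L}-\mathcal L)\tilde w.\tag{16}$$
As $\tilde\lambda\to\lambda$, we have $\Delta\to0$, $\tilde w\to w$ and, by (13), $\tilde w'\to w'$. The polynomial bounds are uniform, so dominated convergence gives
$$\Delta\big(\nu[f'w'+f''w+\psi']+o(1)\big)+(\tilde\lambda-\lambda)\big(\nu[QP-P]+o(1)\big)=0.$$
Since $f'w'+f''w+\psi'=\psi-h+(k-\delta)T$, this proves (7). ∎

## Appendix B

**Proof of Proposition 2.3.** In the logistic case put $\beta=r/K$, so that $k=\delta+\beta x$. By (3),
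$$\bar e-\beta P(x)=E_x\int_0^\infty e^{-\int_0^tk}\big[\delta\bar e+\beta X_t(\bar e-\mathcal E(X_t))\big]dt>0.\tag{17}$$
Let $x_t$ be the flow of (2) without jumps. Then $P$ is the fixed point of
$$\mathcal M\phi(x)=\int_0^\infty e^{-\int_0^t(k(x_s)+\lambda)ds}\big[\mathcal E(x_t)x_t+\lambda Q\phi(x_t)\big]dt.$$
This is a monotone contraction for the supremum norm, and it preserves the bounds $0\le\beta\phi\le\bar e$.

*Step 1: $Z\le1$.* If $x^*\ge K$, then (3) gives $P(K)=0$, so $w(K)<0$, which is impossible. Hence $x^*<K$ and $P>0$. Let $\hat x\ge x^*$ be the rest point of the flow. The interval $I=(0,\hat x]$ is invariant. We claim that $QP\le P$ on $I$, strictly at $x^*$.

On $(0,x^*)$ we have $xgP'=kP+\lambda(P-QP)$. For $x_1<x^*$, the right side is positive at any maximizer of $P$ on $(0,x_1]$, so that maximizer must be $x_1$. Thus $P$ is strictly increasing on $(0,x^*]$. This proves the claim if $\hat x=x^*$, and in particular if $\bar e\ge g(c)$.

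In the remaining logistic case, let $\phi_n=P$ on $(0,x^*]$ for all $n$. On $(x^*,\hat x]$, let $\phi_0=\bar e/\beta$ and $\phi_{n+1}=\mathcal M\phi_n$. Then $\phi_n\ge P$ and $\phi_n\to P$. On the latter interval,
$$\bar e-\beta\phi_{n+1}=\int_0^\infty e^{-\int_0^t(k+\lambda)}\big[\delta\bar e+\lambda Q(\bar e-\beta\phi_n)(x_t)\big]dt.$$
By induction each $\phi_n$ is nondecreasing on $I$. So is $P$, and the claim follows.

*Step 2: $Z\ge1$.* The interval $I=[\min(x^*,K),\infty)$ is invariant. We claim that $QP\ge P$ on $I$, strictly at $x^*$.

If $x^*\le K$, then $x(\bar e-\mathcal E(x))$ is nonincreasing on $I$. Trajectories with the same noise are ordered, so (17) shows that $P$ is strictly increasing on $I$.

If $x^*>K$, consider the class of functions with $0\le\beta\phi\le\bar e$ such that $(x-K)\phi$ is nondecreasing on $I$ and $\phi$ is nondecreasing on $[x^*,\infty)$. The kernel $Q$ preserves this class, because $(x-K)/(Zx-K)$ is nondecreasing. For $\phi$ in the class and $K<x\le x^*$,
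$$(x-K)\mathcal M\phi(x)=\lambda\int_0^\infty e^{-(\delta+\lambda)t}(x_t-K)Q\phi(x_t)\,dt.$$
This is nondecreasing in $x$. As $x_t\le x$, it also gives
$$(\delta+\lambda)\mathcal M\phi\le\lambda Q\phi\quad\text{on }(K,x^*].\tag{18}$$

On $[x^*,\infty)$, the function $m=(\bar ex+\lambda Q\phi)/(\beta x+\delta+\lambda)$ is nondecreasing, and $m(x^*)\ge\mathcal M\phi(x^*)$ by (18). For $x'>x\ge x^*$, the value $\mathcal M\phi(x')$ is a weighted mean of $\mathcal M\phi(x)$ and of the values of $m$ on $[x,x']$. It follows first that $\mathcal M\phi\le m$, and then that $\mathcal M\phi$ is nondecreasing there.

Thus $\mathcal M$ preserves the class, which therefore contains $P$. The claim follows from this, from (18), and from $P(x^*)=x^*-c>0$.

*Step 3: comparison.* We use an $L^1$ argument of the kind familiar for conservation laws. Let $\lambda_1<\lambda_2$, and let $I$ be the interval associated with $\lambda_2$. Set $d=P_2-P_1$ and $F=H(x,w_2)-H(x,w_1)$. Then $F=0$ wherever $d=0$, and (4) gives
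$$xF'=(\delta+\lambda_1)d-\lambda_1Qd+(\lambda_2-\lambda_1)(P_2-QP_2).\tag{19}$$

In case (i), suppose $x_2^*\ge x_1^*$. At the rest point $\hat x$ we have $H(\hat x,w_2)=0\le H(\hat x,w_1)$, so $F(\hat x)\le0$. Also $F(0+)=0$. The functions $P_i/x=V_i'$ are integrable near $0$. Integrating (19) against $dx/x$ over $I\cap\{d>0\}$ gives
$$0\ge\int_I\big[(\delta+\lambda_1)d^+-\lambda_1Qd^+\big]\frac{dx}x\ge\delta\int_Id^+\frac{dx}x.$$
Hence $d\le0$ on $I$.

In case (ii), suppose $x_2^*\le x_1^*$. At the left end of $I$ we have $F=-gw_1\le0$. For large $B$, integration over $I\cap(0,B]\cap\{d<0\}$ gives
$$|g(B)|\,d^-(B)+\delta\int_{I\cap(0,B]}d^-\frac{dx}x\le\lambda_1E[\log Z]\sup_{x\ge B}d^-(x).$$
Since $d$ is bounded, this first yields $d^-(B)\to0$, and then $d\ge0$ on $I$.

In both cases the sign of $d(x_2^*)$ forces $x_1^*=x_2^*=:x^*$. Then $F=(g-\mathcal E)d$ and $d(x^*)=0$. By (19), $F'(x^*)$ is positive in case (i) and negative in case (ii). Each of the following possibilities contradicts this.

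- If $x^*$ is sustainable, then $F'(x^*)=0$ by Section 2.3.
- If $g(x^*)\in\{0,\bar e\}$, then $F=o(x-x^*)$ on one side of $x^*$.
- If $g(x^*)>\bar e$, then $F$ has the sign of $d$ just to the right of $x^*$.
- If $g(x^*)<0$, which occurs only in case (ii), then $F\le0$ just to the left of $x^*$. ∎

**Proof of Proposition 2.4.** It suffices to argue along sequences, and we pass to subsequences freely. We may assume that $\lambda\epsilon\to\theta\in[0,\infty]$. By (12), $x^*\to x_0$, so Proposition 2.2 applies, with a uniform constant $c_0$.

Put $\ell=\epsilon$ if $\theta<\infty$, and $\ell=\lambda\epsilon^2$ otherwise. Rescale by
$$z=y/\ell,\qquad \xi=\ell^{-1}\log Z,\qquad \hat w=\frac{w}{\Sigma\ell^2},\qquad \hat T=\frac T{\Sigma\ell}.$$
Primes now denote derivatives in $z$, so $\hat T=\ell\hat w-\hat w'$. Let
$$\hat{\mathcal L}\phi=\lambda\ell\,E[\phi(\cdot+\xi)-\phi],\qquad \hat{\mathcal A}=v\partial_z+\hat{\mathcal L}.$$
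Then $|\xi|\le2$, $\lambda\ell E\xi\to0$ and $\lambda\ell E\xi^2\le C$. Equations (13) and (15) read
$$\hat{\mathcal A}\hat w=\ell k\hat w-\psi/(\Sigma\ell),\qquad \nu[\hat{\mathcal A}\phi]=\ell\,\nu[k(\phi-\phi(0))].\tag{20}$$
The functions $v,k,h,\partial_y\psi$ are bounded by $Ce^{C\ell|z|}$. Off $0$ we have $k\le C|v|$. Moreover $v\to\bar v:=a1_{z<0}-b1_{z>0}$ locally uniformly.

*Step 1: uniform bounds.* Let $\phi_\gamma=\cosh\gamma z-1$. Taylor's formula gives
$$\hat{\mathcal L}\phi_\gamma\le o(1)|\sinh\gamma z|+C\gamma^2\cosh\gamma z.$$
Since $\phi_\gamma\le|\sinh\gamma z|$, for each small $\gamma>0$ we eventually have
$$(\hat{\mathcal A}+\ell k)\phi_\gamma\le\tfrac14c_0\gamma\,(2-\cosh\gamma z).\tag{21}$$
Fix $\gamma$ so small that this also applies to $3\gamma$. Dynkin's formula with localization gives
$$\nu[\cosh3\gamma z]\le2.\tag{22}$$
Now $\nu[\psi]=0$ implies $\psi(0)=O(\ell)$. We may therefore assume that $-\psi/(\Sigma\ell)\to z-\bar z$ locally uniformly, for a constant $\bar z$.

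Next consider
$$B(z)=v\hat w(z)+\lambda\ell E\int_0^\xi\hat w(z+s)\,ds.$$
By (5), $B'=\ell\delta\hat w-\psi/(\Sigma\ell)$. Since $z\hat w\le0$, we have $B(0)\le0$ and $\int_0^z\hat w\le0$. Thus $B\le C(1+z^2)e^{C\ell|z|}$.

Integrate this inequality against $e^{-\gamma|z-z_1|}$, and put $M=\int e^{-\gamma|z-z_1|}|\hat w|\,dz$. The first term of $B$ contributes at least $c_0M$. By Fubini's theorem, the second contributes at most $(o(1)+C\gamma)M$ in absolute value. For $\gamma$ small enough, $M\le C(1+z_1^2)e^{C\ell|z_1|}$. As $e^{-\ell z}\hat w$ is decreasing and vanishes at $0$, we conclude that
$$|\hat w|\le C(1+z^2)e^{C\ell|z|}.\tag{23}$$

In particular $\nu[h]\to\Sigma$. The denominator of (7) therefore tends to $\Sigma$ provided that
$$U:=\nu[\hat T\cosh\gamma z]$$
stays bounded. The numerator equals
$$\epsilon\mu\,\nu[x]+\Sigma\ell^2\nu[Q\hat w-\hat w].\tag{24}$$

*Step 2: the case $\theta<\infty$.* By (20), $\hat w'$ also obeys the bound (23). So $U$ is bounded, and (24) proves (i).

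Let $\mu=0$. Put $\bar Q\phi=E\phi(\cdot+\mathcal Z)$ and $\mathcal A_\theta=\bar v\partial_z+\theta(\bar Q-I)$. Along a subsequence, $\nu$ converges weakly to a law $\nu_\theta$, and $\hat w$ converges locally uniformly to a function $\omega$. By (20), $\omega$ is $C^1$ and $\mathcal A_\theta\omega=z-\bar z$ everywhere. Both $\omega$ and $\omega'$ have polynomial growth.

The test function $\min(|z|,\rho)$ in (20) gives $\nu(0<|z|<\rho)\le C\rho$. We can thus pass to the limit in spite of the discontinuity of $\bar v$:
$$\nu_\theta[\mathcal A_\theta\phi]=0\tag{25}$$
for $C^1$ functions with $\phi,\phi'$ of polynomial growth. This construction provides a solution of (25) for every finite $\theta$, with locally uniform exponential moments.

We identify $\nu_\theta$ by Wiener–Hopf factorization; see [13] for related formulas for refracted Lévy processes. Split $\nu_\theta=\nu_++\nu_-$ into its parts on the two half-lines, giving the fraction $a/\bar e$ of the atom at $0$ to $\nu_+$. Then $\bar v\nu_\theta=a\nu_--b\nu_+$. Let $\mathcal F$ denote the Fourier transform with kernel $e^{itz}$. Equation (25) gives
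$$aF_{-a}\,\mathcal F\nu_-=bF_b\,\mathcal F\nu_+,\qquad F_j(t)=1+\frac{\theta\chi(t)}{ijt}\quad(j=-a,\,b).$$

The function $F_j$ is entire, equals $1$ at $0$, and is $1+O(1/|t|)$ in horizontal strips. It has no real zero, since $\operatorname{Re}\chi=0$ implies $\chi=0$. Its winding number is zero, by homotopy in $\theta$. Hence $\log F_j$ is analytic and $O(1/|t|)$ in a strip, and $F_j=\exp(-\mathcal Fn_j)$ for a real function $n_j$ with an exponential moment.

Let $n_j^>$ and $n_j^<$ be the restrictions of $n_j$ to $z>0$ and $z<0$. Then
$$b\,\mathcal F\nu_+\,e^{\mathcal F(n_{-a}^>-n_b^>)}=a\,\mathcal F\nu_-\,e^{\mathcal F(n_b^<-n_{-a}^<)}.$$
The two sides are transforms of finite measures on opposite half-lines, so they are constant. Since $\mathcal F\nu_\theta=\bar e\,\mathcal F\nu_+/(aF_{-a})$, we obtain
$$\mathcal F\nu_\theta=\text{const}\cdot e^{\mathcal F(n_b^>+n_{-a}^<)}.$$
Thus $\nu_\theta$ is unique and depends continuously on $\theta$. Its mean is $m(\theta)=\int z(n_b^>+n_{-a}^<)\,dz$.

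Expansion at $t=0$ and the identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$ give
$$\int zn_j\,dz=\frac{\theta\sigma^2}{2j},\qquad\int|z|n_j\,dz=\frac2\pi\int_0^\infty\log|F_j|\frac{dt}{t^2}.$$
Therefore
$$-m(\theta)=\frac{\theta\sigma^2}4\Big(\frac1a-\frac1b\Big)+\frac1\pi\int_0^\infty\log\Big|\frac{F_{-a}}{F_b}\Big|\frac{dt}{t^2}.$$
The real part in (8) is smooth, even in $t$, zero at $t=0$, and bounded locally uniformly in $\theta$. So $D$ is continuous and $-m'=D$.

Integrating $\mathcal A_\theta\omega=z-\bar z$ against $\nu_{\theta'}$ gives
$$m(\theta')-\bar z=(\theta-\theta')\,\nu_{\theta'}[\bar Q\omega-\omega].$$
Hence $\bar z=m(\theta)$ and $\nu_\theta[\bar Q\omega-\omega]=D(\theta)$. With (24), this proves (9) for finite $\theta$. For $\theta=0$, $\nu_0$ is the point mass at $0$ and $\omega=z^2/(2\bar v)$ off $0$, which gives the value of $D(0)$.

*Step 3: weak limits when $\theta=\infty$.* Now $\xi\to0$ uniformly. Both $\hat{\mathcal L}$ and its adjoint $\hat{\mathcal L}^*$ converge to $\frac{\sigma^2}2\partial_z^2$ on smooth functions. By (20), the numerator (24) equals
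$$\Sigma\epsilon^2\nu[\hat{\mathcal L}\hat w]=\Sigma\epsilon^2\big(\nu[v\hat T]+o(1)\big).$$
We must show that $U$ is bounded and that $\nu[v\hat T]\to D(\infty)$.

By (23) and Helly's theorem, $\hat w\to\omega$ in $L^2_{\rm loc}$. Equation (5) gives $(\bar v\omega)'+\frac{\sigma^2}2\omega''=z-\bar z$ in distributions. So $\omega$ is continuous. It vanishes at $0$ because $z\omega\le0$, and it is therefore $C^1$. Polynomial growth then forces
$$-\omega'=\tau-z/\bar v\qquad(z\ne0),$$
with the same constant $\tau$ on both sides.

Let $N$ be the distribution function of $\nu$. The second identity in (20) gives
$$-vN'+\hat{\mathcal L}^*N=O(\ell)\tag{26}$$
uniformly, so $N$ is locally Lipschitz off $0$. For a limit law $\nu_\infty$, with distribution function $N_\infty$, (26) shows that $N_\infty''$ is a finite measure. Thus $\nu_\infty$ has no atom, and $\frac{\sigma^2}2N_\infty''=\bar vN_\infty'$. Its density is proportional to $e^{2\bar vz/\sigma^2}$. Consequently $\nu_\infty[\bar v]=0$ and
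$$\nu_\infty[-\bar v\omega']=-\nu_\infty[z]=D(\infty).\tag{27}$$

*Step 4: strong convergence away from $0$.* Define
$$\Gamma(\phi,\varphi)=\lambda\ell E\big[(\phi(\cdot+\xi)-\phi)(\varphi(\cdot+\xi)-\varphi)\big],\qquad \Gamma(\phi)=\Gamma(\phi,\phi).$$
Then $\hat{\mathcal A}(\phi\varphi)=\phi\hat{\mathcal A}\varphi+\varphi\hat{\mathcal A}\phi+\Gamma(\phi,\varphi)$.

For a regular law, the symbol $\Psi(t)=\lambda\ell(1-Ee^{it\xi})$ satisfies
$$|\operatorname{Im}\Psi(t)|\le o(1)|t|+C\operatorname{Re}\Psi(t).\tag{28}$$
In the symmetric case this follows from $|\log Z-\epsilon\mathcal Z|\le\epsilon^2$. In the other case, for $|t|\le\ell/\epsilon$, use $|\sin s-s|\le C(1-\cos s)$ on $[-2,2]$. For $|t|\ge\ell/\epsilon$, the modulus $|Ee^{it\xi}|$ stays uniformly below $1$, because the absolutely continuous component of the law of $\epsilon^{-1}\log Z$ converges in total variation to that of $\mathcal Z$.

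By (28), $|ijt-\Psi(t)|\ge|t|/C$ for $j\in\{a,-b\}$.

Suppose now that functions $\phi$, locally Lipschitz off $0$, satisfy $\phi\to0$ and $\hat{\mathcal A}\phi\to0$ in $L^2_{\rm loc}(\mathbb R\setminus0)$. Let $\varphi\ge0$ be smooth, with compact support in an open half-line. Then
$$\int\varphi\,\Gamma(\phi)=\int\phi^2\big(\hat{\mathcal L}^*\varphi-(v\varphi)'\big)-2\int\varphi\phi\,\hat{\mathcal A}\phi\to0.$$
This holds for every such $\varphi$, so the product rule and the Cauchy–Schwarz inequality give $\hat{\mathcal A}(\varphi\phi)\to0$ in $L^2$. Since $v\to\bar v$ on the support of $\varphi$, Plancherel's theorem gives
$$\|(\varphi\phi)'\|_2\le C\|\hat{\mathcal A}(\varphi\phi)\|_2+o(1)\|(\varphi\phi)'\|_2.$$
Hence $\phi'\to0$ in $L^2_{\rm loc}(\mathbb R\setminus0)$.

Apply this to $\hat w-\omega$. By (26), the same argument applies to $N-N_\infty$ with the operator $-v\partial_z+\hat{\mathcal L}^*$. We conclude that
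$$\hat TN'\to-\omega'N_\infty'\quad\text{in }L^1_{\rm loc}(\mathbb R\setminus0).\tag{29}$$

*Step 5: no mass is lost at $0$ or at infinity.* Apply (15) to $T^2$. By (14) and $T(0)=0$,
$$\nu[\Gamma(\hat T)]\le2\nu[h\hat T]/\Sigma\le CU.$$
Next let $\phi(0)=0$ and $|\phi'|\le\cosh\gamma z$. Applying (15) to $\phi T$, and using (22), gives
$$\nu\big[\hat T\,(\hat{\mathcal A}+\ell(k-\delta))\phi\big]=\nu[\phi h]/\Sigma-\nu[\Gamma(\phi,\hat T)]=O(1+\sqrt U).\tag{30}$$

For $\phi=\phi_\gamma$, inequality (21) yields $U\le2\nu[\hat T]+C(1+\sqrt U)$. Choosing $A$ with $\cosh\gamma A=4$, we get
$$U\le C+C\nu[\hat T;\,|z|\le A].$$
For $\phi=\sqrt{z^2+\rho^2}-\rho$, we have $|\phi'|\le1$, $\phi''\ge1_{|z|\le\rho}/(3\rho)$, and $\hat{\mathcal L}\phi\to\frac{\sigma^2}2\phi''$ uniformly. So (30) eventually yields
$$\nu[\hat T;\,|z|\le\rho]\le C\rho(1+U),$$
with $C$ independent of $\rho$.

For a small fixed $\rho$, these two inequalities and (29) show that $U$ is bounded. The contributions of $|z|\le\rho$ and of $|z|\ge1/\rho$ to $\nu[v\hat T]$ are then small with $\rho$. By (27) and (29), $\nu[v\hat T]\to D(\infty)$.

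Finally, given $\theta_n\to\infty$, Step 2 allows us to choose $\epsilon_n\le\theta_n^{-2}$ such that, at $\lambda=\theta_n/\epsilon_n$, the quantity $\epsilon_n^{-2}d\log x^*/d\lambda$ is within $1/n$ of $D(\theta_n)$. The limit just proved gives $D(\theta_n)\to D(\infty)$. This completes (ii) and (iii). ∎

**Proof of Proposition 2.5.** (i) Here $k=\delta+2x^2$. Put $I_t=\int_0^tX_s^2ds$. Since $\int_0^\infty e^{-2I_t}X_t^2dt\le1/2$, formula (3) and the Cauchy–Schwarz inequality give
$$P(x)^2\le\frac{\bar e^2}2E\int_0^\infty e^{-2\delta t-2I_t}dt.$$
With $L_t$ the cumulated logarithmic jumps, the dynamics give $\frac d{dt}e^{2I_t}\ge2x^2e^{2(L_t-\bar et)}$. As $\lambda\epsilon\to\infty$, $L_t$ and hence $I_t$ tend to infinity in probability for each $t>0$. So $w(x)\to c-x$ and $x^*\to c$.

(ii) Since $EZ=1$, concavity of $G$ gives $EX_t\le\max(x,K)$. Also $1-E\sqrt Z=\frac12E(\sqrt Z-1)^2\ge\sigma^2\epsilon^2/10$. Thus, for $t>0$ and uniformly in the effort,
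$$E\sqrt{X_t}\le\sqrt x\exp\big(g(0+)t/2-\lambda\sigma^2\epsilon^2t/10\big)\to0.$$
For each $n$ we have $G(x)\le C_n\sqrt x-nx$, and so
$$(\delta+n)E\int_0^\infty e^{-\delta t}X_t\,dt\le x+C_nE\int_0^\infty e^{-\delta t}\sqrt{X_t}\,dt=x+o(1).$$
As $n$ is arbitrary, $V\to0$. Hence $W\to c\log x-x$ and $x^*\to c$. ∎

## Appendix C

**Proof of Proposition 3.2.** Let $\theta\to0$ bound $(\lambda_x+\lambda_r)\epsilon$ for both pairs of rates. Let $\bar x(r)$ be the zero of $\psi=\psi_0+\lambda_x\epsilon\mu x$ near $x_0(r)$. Then $\bar x\to x_0$ in $C^1$. Assume for the moment that
$$\sup_r|\log(x^*(r)/\bar x(r))|\le\epsilon.\tag{31}$$
All critical values are then sustainable. Equation (13) holds in the coordinate $y=\log(x/x^*(r))$, with $\mathcal L$ the sum of the two jump operators. Both kinds of update move $y$ by $O(\epsilon)$.

Let $\|\phi\|=\sup_{y\ne0,\,r}e^{-|y|/\epsilon}|\phi|$. For continuous $\phi$ we have $\|\mathcal L\phi\|\le C\theta\epsilon^{-1}\|\phi\|$. Suppose that $\phi(0,\cdot)=0$, $\|\phi\|<\infty$ and $(\mathcal A-k)\phi=-F$. Since $v$ points towards $0$ and $k>0$, integration outwards from $0$ gives $\|\phi\|\le\epsilon\|(F+\mathcal L\phi)/v\|$. We absorb the jump term, and then use the equation itself, including at $y=0$:
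$$\epsilon^{-1}\|\phi\|+\|\phi'\|\le C\|F/v\|,\qquad |F(0,r)|\le\|\mathcal L\phi\|\le C\theta\|F/v\|.\tag{32}$$

Take $\phi=w$ and $F=\psi$, whose norm is $O(\epsilon)$. Then $\psi(0,r)=O(\theta\epsilon)$, so the left side of (31) is in fact $O(\theta\epsilon)$. It vanishes at zero rates and is continuous in the rates by Proposition 3.1. Therefore (31) holds for all small $\theta$ and $\epsilon$.

By (13) and (32), for $0\ne y=O(\epsilon)$ we have, uniformly in $r$,
$$w=\frac{\Sigma y^2}{2\bar v}+o(\epsilon^2).\tag{33}$$
From $y=0$, a biomass update leads to $y=\epsilon\mathcal Z+o(\epsilon)$. For interior $r$, a growth update leads to $y=-\epsilon\varrho\mathcal S+o(\epsilon)$.

Now change one rate by $\Delta\lambda$, and let $Q$ be the corresponding kernel. Put $\Delta(r)=\log(\tilde x^*(r)/x^*(r))$ and $|\Delta|=\sup_r|\Delta(r)|$. Let $\kappa=\epsilon$ if this rate is $\lambda_x$ and $\mu\ne0$, and $\kappa=\epsilon^2$ otherwise.

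The difference $\tilde w-w$ solves $(\mathcal A-k)(\tilde w-w)=-R$, with $R$ given by (16). In $R$, the term $(\tilde{\mathcal L}-\mathcal L)\tilde w$ equals $\Delta\lambda(Q\tilde w-\tilde w)$ plus an error due to the displaced landing points of growth updates. This error has norm at most $C\lambda_r|\Delta|\,\|\tilde w'\|\le C\theta|\Delta|$. Using (1) and (32), we obtain
$$\|R/v\|\le C(|\Delta|+\kappa|\Delta\lambda|).$$
The second bound in (32), applied to $R(0,r)$, therefore gives
$$(\Sigma+o(1))\Delta(r)=\Delta\lambda\,(Q\tilde P-\tilde P)(\tilde x^*(r),r)+O(\theta)\big(|\Delta|+\kappa|\Delta\lambda|\big).$$
The first term on the right is $O(\kappa|\Delta\lambda|)$, uniformly in $r$. Hence $|\Delta|\le C\kappa|\Delta\lambda|$, and the last term is $o(\kappa|\Delta\lambda|)$.

At the critical value, $Q\tilde P-\tilde P$ equals $\epsilon\mu\tilde x^*+Q_x\tilde w$ for biomass updates and $Q_r\tilde w$ for growth updates. Evaluating these by (33) proves (i) and (ii). ∎
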